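\documentclass[preprint, authoryear, 12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\nn}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short proof of the law of the iterated logarithm for the
integrated squared error of wavelet density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integrated squared error of a linear wavelet density estimator
obeys a law of the iterated logarithm (LIL), which Lu proved by
combining strong approximation, moderate deviations for Gaussian
chaos, decoupling and exponential inequalities for $U$-statistics. We
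give a short proof that uses none of these. A single normal
approximation, obtained from Stein's equation and a variance
computation, yields both halves of the LIL by way of Doob's inequality
and the Borel-Cantelli lemmas. The proof covers every bounded density
and a wider range of resolution levels, and it needs neither bounded
variation of the scaling function nor a blocking condition on the
levels. The same approximation gives Lu's Berry-Esseen theorem with a
better rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider independent real observations $X,X_1,X_2,\ldots$ from a
density $f$, and a real scaling function $\phi$, so that the translates
$\phi(\cdot-k)$, $k\in\zz$, are orthonormal in $L_2(\rr)$. Given
integers $j_n$, the linear wavelet density estimator at resolution
level $j_n$ is, in its kernel form,
\begin{equation}
f_{n,K}(x)=\frac{2^{j_n}}{n}\sum_{i=1}^nK(2^{j_n}x,2^{j_n}X_i),
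\qquad K(x,y)=\sum_{k\in\zz}\phi(x-k)\phi(y-k).
\end{equation}
It goes back to Doukhan and Le\'on (1990) and to Kerkyacharian and
Picard (1992). Our subject is its centered integrated squared error
\begin{equation}
J_n:=\|f_{n,K}-f\|_2^2-\ee\|f_{n,K}-f\|_2^2.
\end{equation}

For convolution kernel estimators, Hall (1984) showed that the
corresponding statistic is asymptotically normal, and Gin\'e and Mason
(2004) found its law of the iterated logarithm (LIL). For wavelet
estimators, asymptotic normality is due to Zhang and Zheng (1999), and
the LIL and a Berry-Esseen bound are due to Lu (2012). Lu's proof of
the LIL, the only one we know of, follows the plan of Gin\'e and Mason.
The integral is truncated to a compact interval by means of the
Gin\'e-Lata{\l}a-Zinn inequality. It is then replaced by a Gaussian
chaos through the Koml\'os-Major-Tusn\'ady approximation, and a
moderate deviation theorem is applied to the chaos. Fluctuations within
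blocks are controlled by decoupling and the Montgomery-Smith
inequality. The Berry-Esseen bound has a separate proof, based on a
rate of convergence in the martingale central limit theorem. Here both
results are derived from one elementary estimate.

We work under three conditions.

\smallskip
\noindent(f): The density $f$ is bounded.

\smallskip
\noindent(S1): The function $\phi$ is bounded and has compact support.

\smallskip
\noindent(B): $2^{j_n}\asymp n^{\delta}$ for some $\delta\in(0,1)$,
that is, $2^{j_n}n^{-\delta}$ is bounded away from $0$ and $\infty$.

\smallskip
\noindent Throughout, $\sigma^2:=2\int_\rr f^2(x)dx$ and $Z$ is a
standard normal variable.

\begin{theorem}\label{thm:LIL}
Under (f), (S1) and (B), for either choice of sign,
\begin{equation}
\limsup_{n\to\infty}\pm\frac{n2^{-j_n/2}}{\sigma\sqrt{2\log\log n}}
J_n=1\quad a.s.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:BE}
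In addition to (f), (S1) and (B), suppose that for some $L\geq0$ and
$0<\alpha\leq1$ the density $f$ is $\alpha$-H\"older on $[-L,L]$,
nondecreasing on $(-\infty,-L]$ and nonincreasing on $[L,\infty)$.
Then, for a constant $C$ depending on $f$, $\phi$ and $\{j_n\}$,
\begin{equation}\label{eq:BE}
\sup_t\bigl|\Pr\{n2^{-j_n/2}J_n\leq t\}-\Pr\{\sigma Z\leq t\}\bigr|
\leq C\bigl(n^{-\delta/2}+n^{-(1-\delta)/4}+n^{-\alpha\delta}\bigr).
\end{equation}
\end{theorem}

These statements contain Theorems 1.1 and 1.2 of Lu (2012). Both of
those assume $\delta<1/3$. The first also assumes that $\phi$ has
bounded variation and that $j_n$ is constant on suitable blocks of
integers (conditions (S2) and (B2) there). For $\delta<1/3$ the bound
\eqref{eq:BE} has order $n^{-\delta/2}\vee n^{-\alpha\delta}$, in place
of Lu's $n^{-3\delta/16}\vee n^{-\alpha\delta}\sqrt{\log n}$. With
$\delta=1/5$ and $\alpha\geq1/2$, for instance, $n^{-3/80}$ becomes
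$n^{-1/10}$.

It is convenient to let the resolution vary separately from the sample
size. Write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner
product of $L_2(\rr)$. For $N\in\{1,2,4,\ldots\}$, the function
$K_N(x,y):=NK(Nx,Ny)$ is the kernel of the orthogonal projection
$\Pi_N$ onto the closed span of $\{\phi(N\cdot-k):k\in\zz\}$. Put
\begin{equation}
Y_i:=K_N(\cdot,X_i)-\Pi_Nf,\quad S_n:=\sum_{i=1}^nY_i,\quad
W_{n,N}:=\|S_n\|^2-\ee\|S_n\|^2,
\end{equation}
where the dependence of $Y_i$ and $S_n$ on $N$ is suppressed. At
$N=N_n:=2^{j_n}$ we have $f_{n,K}-f=S_n/n+(\Pi_Nf-f)$. The second
summand is nonrandom and orthogonal to the first. Hence, as in Zhang
and Zheng (1999) and Lu (2012), the bias cancels:
\begin{equation}\label{eq:JW}
J_n=n^{-2}W_{n,N_n}.
\end{equation}

The proof rests on the following observations. The LIL concerns events
of probability about $1/\log n$, so a normal approximation whose error
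is a negative power of $n$ is accurate enough. If the approximation
holds for all Lipschitz test functions, it holds for the convex
function $z\mapsto(z-x)_+$. Since $W_{n,N}$ is a martingale in $n$ for
fixed $N$, Doob's inequality then bounds its running maximum with the
correct Gaussian exponent. Finally, $N_n$ is a power of two, so under
(B) it takes only a bounded number of values on each geometric block
of sample sizes, and a union bound handles the changes of resolution.

The individual devices have earlier sources. Petrov (1966) deduced the
LIL for independent summands from a rate in the central limit theorem,
and Azmoodeh, Peccati and Poly (2014) used Wasserstein bounds to prove
LILs for functionals of Gaussian sequences. The $U$-statistic and
martingale structure of the integrated squared error was exploited by
Hall (1984). Truncated powers are familiar test functions in martingale
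tail inequalities (e.g., Bentkus, 2004). Our normal approximation uses
the method of Stein (1972), with a leave-one-out coupling of the kind
described by Chen and R\"ollin (2010). General bounds of this type for
degenerate $U$-statistics are given by Rinott and Rotar (1997),
D\"obler and Peccati (2018) and Privault and Serafin (2020). The case
needed here is short and we prove it directly, quoting only the
textbook bounds on the solution of Stein's differential equation.

Section 2 contains two variance estimates. The normal approximation is
proved in section 3 and turned into tail bounds in section 4. The two
theorems follow in section 5, and the limiting variance is calculated
in the appendix. The letter $C$ denotes positive constants, not always
the same, that depend only on $f$ and $\phi$; in section 5 they may
also depend on $\{j_n\}$ and on a fixed parameter $\theta$.

\section{Variance Computations}

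Conditions (f) and (S1) are in force from now on. By (S1), $K$ is
bounded, and there is $A\geq1$ such that $K(x,y)=0$ for $|x-y|>A$.
Therefore $\|K_N(\cdot,x)\|^2\leq CN$, while
$\|\Pi_Nf\|^2\leq\|f\|^2\leq\|f\|_\infty$. For $g\in L_2(\rr)$ we have
$\ip{Y_i}{g}=\Pi_Ng(X_i)-\ee\Pi_Ng(X)$, whose second moment is at most
$\int(\Pi_Ng)^2f$. It follows that
\begin{equation}\label{eq:basic}
\ee Y_i=0,\qquad \|Y_i\|^2\leq CN,\qquad
\ee\ip{Y_i}{g}^2\leq\|f\|_\infty\|g\|^2.
\end{equation}
In particular $\ee\|S_n\|^2\leq CnN$. Let $R$ be the covariance
operator of $Y_1$, that is, the self-adjoint operator with
$\ip{Rg}{g}=\ee\ip{Y_1}{g}^2$. By \eqref{eq:basic}, its operator norm
satisfies $\|R\|\leq\|f\|_\infty$.

\begin{lemma}\label{lem:quad}
Let $B$ be a bounded self-adjoint operator on $L_2(\rr)$ and let
$Q(g):=\ip{Bg}{g}$. If $N\leq n$ and $1\leq m\leq n$, then
\begin{equation}
\Var\bigl(Q(S_n)-Q(S_n-S_m)\bigr)\leq C\|B\|^2mnN.
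\end{equation}
In particular, $\Var Q(S_n)\leq C\|B\|^2n^2N$.
\end{lemma}

\begin{proof}
We have
\[
Q(S_n)-Q(S_n-S_m)=\sum_{i=1}^m\ip{BY_i}{Y_i}
+2\sum_{i=1}^m\sum_{l=i+1}^n\ip{BY_i}{Y_l}.
\]
The terms are pairwise uncorrelated. Indeed, the diagonal terms are
independent, the off-diagonal terms are centered, and in the product
of an off-diagonal term with any other term some centered vector
appears exactly once. By \eqref{eq:basic}, a diagonal term has variance
at most $C\|B\|^2N^2$, and for $i<l$,
\[
\ee\ip{BY_i}{Y_l}^2\leq\|f\|_\infty\ee\|BY_i\|^2\leq C\|B\|^2N.
\]
The total is at most $C\|B\|^2(mN^2+mnN)$, and $N\leq n$.
\end{proof}

The constant in the LIL is determined by
$v_N:=\ee\ip{Y_1}{Y_2}^2$. Let
\[
\omega(t):=\sup_{|u|\leq t}\int_\rr|f(x+u)-f(x)|dx.
\]
Translation is continuous in $L_1(\rr)$, so $\omega(t)\to0$ as $t\to0$.

\begin{lemma}\label{lem:limit}
For all $N$,
\begin{equation}\label{eq:limit}
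\Bigl|\frac{v_N}{N}-\int_\rr f^2(x)dx\Bigr|
\leq C\bigl(\omega(A/N)+N^{-1}\bigr).
\end{equation}
If $f$ is as in Theorem \ref{thm:BE}, the right side is at most
$CN^{-\alpha}$.
\end{lemma}

The proof is in the appendix. Lu (2012) computes the corresponding
limit through Riemann sums, which calls for local Riemann
integrability of $f$. The use of $\omega$ avoids that requirement.

Our normalizing constants are defined by $s_{n,N}^2:=2n(n-1)v_N$. By
Lemma \ref{lem:limit}, there is $N_0$ such that
\begin{equation}\label{eq:s}
s_{n,N}\geq\frac{n\sqrt N}{C}\ \ \text{for }N_0\leq N<n,\qquad
s_{n,N}\sim\sigma n\sqrt N\ \ \text{as }n,N\to\infty.
\end{equation}

\section{Normal Approximation}

We recall the standard facts about Stein's equation (Chen, Goldstein
and Shao, 2011, Lemma 2.4). If $h:\rr\to\rr$ is Lipschitz, then
\begin{equation}\label{eq:stein}
g'(z)-zg(z)=h(z)-\ee h(Z)
\end{equation}
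has a bounded solution $g$ with Lipschitz derivative, and
\begin{equation}\label{eq:factors}
\|g'\|_\infty\leq4\min(\|h\|_\infty,\|h'\|_\infty),\qquad
\|g''\|_\infty\leq2\|h'\|_\infty.
\end{equation}
Here $\|h\|_\infty$ may be infinite.

\begin{proposition}\label{prop:normal}
For $N_0\leq N<n$ and every Lipschitz function $h$,
\begin{equation}\label{eq:normal}
\Bigl|\ee h\Bigl(\frac{W_{n,N}}{s_{n,N}}\Bigr)-\ee h(Z)\Bigr|
\leq C\frac{\min(\|h\|_\infty,\|h'\|_\infty)}{\sqrt N}
+C\|h'\|_\infty\sqrt{\frac Nn}.
\end{equation}
\end{proposition}

\begin{proof}
Write $s=s_{n,N}$ and
\[
U:=\frac1s\sum_{1\leq i\neq l\leq n}\ip{Y_i}{Y_l},\qquad
D:=\frac2s\ip{Y_n}{S_{n-1}},\qquad U':=U-D.
\]
The difference $W_{n,N}/s-U=s^{-1}\sum_{i\leq n}(\|Y_i\|^2-\ee\|Y_i\|^2)$
has second moment at most $CnN^2/s^2\leq CN/n$. It therefore suffices
to prove \eqref{eq:normal} with $U$ in place of $W_{n,N}/s$.

Let $\ee_n$ denote integration with respect to $X_n$ alone. Then $U'$
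does not depend on $X_n$, and $\ee_nD=0$. Set
\[
V:=\frac n2\,\ee_nD^2=\frac{2n}{s^2}\ip{RS_{n-1}}{S_{n-1}}.
\]
Since $\ee\ip{Y_n}{S_{n-1}}^2=(n-1)v_N$, we have $\ee V=1$ and
$\ee D^2=2/n$. Lemma \ref{lem:quad} with $B=R$ gives
\begin{equation}\label{eq:V}
\ee(V-1)^2\leq\frac{Cn^2}{s^4}\,n^2N\leq\frac CN.
\end{equation}
Also, $|D|\leq C\sqrt N\|S_{n-1}\|/s\leq C\|S_{n-1}\|/n$, so by the
Cauchy-Schwarz inequality,
\begin{equation}\label{eq:D}
n\ee|D|^3\leq\frac Cn\ee\bigl(\|S_{n-1}\|V\bigr)
\leq\frac Cn\sqrt{nN}\sqrt{\ee V^2}\leq C\sqrt{\frac Nn}.
\end{equation}

Now let $g$ solve \eqref{eq:stein}. The variable
$U=s^{-1}\sum_{i\leq n}\ip{Y_i}{S_n-Y_i}$ is symmetric in the
observations, and $\ee[Dg(U')]=0$. Hence, by Taylor's formula,
\[
\ee[Ug(U)]=\frac n2\ee[Dg(U)]
=\frac n2\ee\bigl[D\bigl(g(U'+D)-g(U')\bigr)\bigr]
=\ee[Vg'(U')]+\rho,
\]
where $|\rho|\leq n\|g''\|_\infty\ee|D|^3$. Consequently,
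\begin{align*}
|\ee h(U)-\ee h(Z)|
&=\bigl|\ee[g'(U)-g'(U')]+\ee[(1-V)g'(U')]-\rho\bigr|\\
&\leq\|g'\|_\infty\ee|V-1|+\|g''\|_\infty\bigl(\ee|D|+n\ee|D|^3\bigr).
\end{align*}
To finish, insert \eqref{eq:factors}, \eqref{eq:V}, \eqref{eq:D} and
$\ee|D|\leq\sqrt{2/n}$.
\end{proof}

\section{Tail Estimation}

Two choices of $h$ supply the probability bounds needed for the LIL.
Put $\Delta_{n,N}:=N^{-1/2}+(N/n)^{1/2}$.

\begin{proposition}\label{prop:tails}
For $N_0\leq N<n$, $x\geq0$ and either choice of sign,
\begin{align}
\Pr\Bigl\{\max_{m\leq n}\pm W_{m,N}\geq(x+1)s_{n,N}\Bigr\}
&\leq e^{-x^2/2}+C\Delta_{n,N},\label{eq:upper}\\
\Pr\{\pm W_{n,N}\geq xs_{n,N}\}
&\geq\tfrac13e^{-(x+2)^2/2}-C\Delta_{n,N}.\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
For fixed $N$ the sequence $(W_{m,N})_m$ is a martingale, because
\[
W_{m,N}-W_{m-1,N}=2\ip{Y_m}{S_{m-1}}+\|Y_m\|^2-\ee\|Y_m\|^2.
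\]
The function $h(z):=\max(\pm z-x,0)$ is convex and $1$-Lipschitz, so
$h(W_{m,N}/s_{n,N})$, $m\leq n$, is a nonnegative submartingale. The
event in \eqref{eq:upper} is that this submartingale reaches the level
$1$. By Doob's maximal inequality and Proposition \ref{prop:normal},
its probability is at most
\[
\ee h(W_{n,N}/s_{n,N})\leq\ee h(Z)+C\Delta_{n,N},
\]
and $\ee h(Z)\leq\ee[Z1(Z>x)]\leq e^{-x^2/2}$.

For \eqref{eq:lower}, apply Proposition \ref{prop:normal} to
$\min(h,1)$, which lies between $1(\pm z\geq x+1)$ and
$1(\pm z\geq x)$, and use
$\Pr\{x+1\leq Z\leq x+2\}\geq\frac13e^{-(x+2)^2/2}$.
\end{proof}

\section{Main Proofs}

\subsection{Theorem \ref{thm:LIL}}

\begin{proof}
Fix a sign and let $b_n:=\sigma n\sqrt{2N_n\log\log n}$. In view of
\eqref{eq:JW}, the claim is that
\[
\Lambda:=\limsup_{n\to\infty}\pm W_{n,N_n}/b_n=1\quad a.s.
\]
Put $\gamma:=\min(\delta,1-\delta)/2>0$. Whenever $N\asymp n^\delta$
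and $n$ is large, we have $N_0\leq N<n$ and
$\Delta_{n,N}\leq Cn^{-\gamma}$. In both parts below,
$x_k:=\theta\sqrt{2\log k}$ and sums run over all sufficiently large
$k$.

(i) Lower bound. Fix $0<\theta<1$. Let $r_k:=(k!)^2$,
$m_k:=r_k-r_{k-1}$ and $M_k:=N_{r_k}$, so that $r_{k-1}/r_k=k^{-2}$,
$m_k\sim r_k$ and $\log\log r_k\sim\log k$. With the sums formed at
resolution $N=M_k$, define
\[
W_k':=\|S_{r_k}-S_{r_{k-1}}\|^2-\ee\|S_{r_k}-S_{r_{k-1}}\|^2.
\]
These variables depend on disjoint sets of observations, so they are
independent, and $W_k'$ has the law of $W_{m_k,M_k}$. By
\eqref{eq:lower},
\[
\sum_k\Pr\{\pm W_k'\geq x_ks_{m_k,M_k}\}
\geq\sum_k\bigl(k^{-\theta^2+o(1)}-Cm_k^{-\gamma}\bigr)=\infty.
\]
By \eqref{eq:s}, $x_ks_{m_k,M_k}\sim\theta b_{r_k}$. The second
Borel-Cantelli lemma thus gives
$\limsup_k\pm W_k'/b_{r_k}\geq\theta$ a.s. On the other hand, Lemma
\ref{lem:quad} with $B$ the identity shows that
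\[
\sum_k\frac{\ee(W_{r_k,M_k}-W_k')^2}{b_{r_k}^2}
\leq C\sum_k\frac{r_{k-1}r_kM_k}{r_k^2M_k}=C\sum_kk^{-2}<\infty,
\]
so $(W_{r_k,M_k}-W_k')/b_{r_k}\to0$ a.s. Hence $\Lambda\geq\theta$
a.s., and we let $\theta\uparrow1$ along a sequence.

(ii) Upper bound. Fix $\theta>1$. Let $n_k:=\lceil\theta^k\rceil$,
$I_k:=(n_{k-1},n_k]\cap\nn$ and $\mathcal N_k:=\{N_n:n\in I_k\}$. By
(B), the elements of $\mathcal N_k$ are powers of two in
$[n_k^\delta/C,Cn_k^\delta]$, so their number is bounded in $k$. By
\eqref{eq:upper},
\[
\sum_k\sum_{N\in\mathcal N_k}
\Pr\Bigl\{\max_{m\leq n_k}\pm W_{m,N}\geq(x_k+1)s_{n_k,N}\Bigr\}
\leq C\sum_k\bigl(k^{-\theta^2}+n_k^{-\gamma}\bigr)<\infty.
\]
Uniformly in $n\in I_k$ we have $\log\log n\sim\log k$ and, by
\eqref{eq:s}, $s_{n_k,N_n}\sim\sigma n_k\sqrt{N_n}$. So, by the first
Borel-Cantelli lemma, almost surely for all large $k$ and all
$n\in I_k$,
\[
\frac{\pm W_{n,N_n}}{b_n}\leq\frac{(x_k+1)s_{n_k,N_n}}{b_n}
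=(1+o(1))\,\theta\,\frac{n_k}{n}\leq\theta^2+o(1).
\]
Hence $\Lambda\leq\theta^2$ a.s., and we let $\theta\downarrow1$ along
a sequence.
\end{proof}

\subsection{Theorem \ref{thm:BE}}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Write $N=N_n$,
$W=W_{n,N}$ and $s=s_{n,N}$. Given $t\in\rr$ and $\epsilon>0$, apply
Proposition \ref{prop:normal} to the two continuous functions that fall
linearly from $1$ to $0$ on $[t-\epsilon,t]$ and on $[t,t+\epsilon]$,
respectively, and are constant on either side. They enclose the
indicator of $(-\infty,t]$, and $Z$ has a bounded density, so
\[
\sup_t|\Pr\{W/s\leq t\}-\Pr\{Z\leq t\}|
\leq C\bigl(\epsilon+N^{-1/2}+\epsilon^{-1}\sqrt{N/n}\bigr).
\]
With $\epsilon=(N/n)^{1/4}$, the right side is at most
$C(n^{-\delta/2}+n^{-(1-\delta)/4})$.

By \eqref{eq:JW}, $n2^{-j_n/2}J_n=\sigma_nW/s$, where
$\sigma_n:=s/(n\sqrt N)$. Since $\sigma_n^2=2(1-1/n)v_N/N$, Lemma
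\ref{lem:limit} gives $|\sigma_n-\sigma|\leq Cn^{-\alpha\delta}$.
Finally, $ze^{-z^2/2}$ is bounded, so the mean value theorem yields
\[
\sup_t|\Pr\{\sigma_nZ\leq t\}-\Pr\{\sigma Z\leq t\}|
\leq C|\sigma_n-\sigma|.
\]
Adding the two errors proves \eqref{eq:BE}.
\end{proof}

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $f_N:=\Pi_Nf$, so that $f_N(x)=\ee K_N(x,X)$ and
$\ee f_N(X)=\|f_N\|^2$. As $K_N$ is a projection kernel,
\[
\ip{Y_1}{Y_2}=K_N(X_1,X_2)-f_N(X_1)-f_N(X_2)+\|f_N\|^2.
\]
Squaring and taking expectations,
\begin{equation}\label{eq:center}
v_N=\ee K_N^2(X_1,X_2)-2\ee f_N^2(X)+\|f_N\|^4.
\end{equation}
Both $\ee f_N^2(X)$ and $\|f_N\|^4$ are at most $\|f\|_\infty^2$, which
accounts for the term $N^{-1}$ in \eqref{eq:limit}.

By orthonormality of the translates of $\phi$,
\[
p(x):=\int_\rr K^2(x,y)dy=\sum_k\phi^2(x-k).
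\]
Thus $p$ is bounded and $1$-periodic, and
$\int_0^1p=\int_\rr\phi^2=1$. The substitution $y=x+t/N$ gives
\begin{equation}\label{eq:first}
\frac1N\ee K_N^2(X_1,X_2)
=\int_{-A}^A\int_\rr K^2(Nx,Nx+t)f(x)f(x+t/N)\,dx\,dt.
\end{equation}
Averaging over a period, as in the classical lemma of Fej\'er, gives
\begin{equation}\label{eq:second}
\begin{split}
\int_\rr f^2(x)dx&=\int_0^1\int_\rr p(Nx-t)f^2(x)\,dx\,dt\\
&=\int_0^1\int_\rr p(Nx)f^2(x+t/N)\,dx\,dt.
\end{split}
\end{equation}
If $f(x+t/N)$ is replaced by $f(x)$, the final expressions in
\eqref{eq:first} and \eqref{eq:second} both become
$\int_\rr p(Nx)f^2(x)dx$. Because $K$, $p$ and $f$ are bounded and
$A\geq1$, each replacement costs at most $C\omega(A/N)$. Together with
\eqref{eq:center}, this proves \eqref{eq:limit}.

Now let $f$ be as in Theorem \ref{thm:BE}. The integral
$\int|f(x+u)-f(x)|dx$ is even in $u$, so take $0<u\leq A$. The points
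$x$ with $[x,x+u]\subset[-L,L]$ contribute at most $Cu^\alpha$. Those
for which $[x,x+u]$ contains $L$ or $-L$ contribute at most
$2u\|f\|_\infty$. By monotonicity, the points $x>L$ contribute
\[
\int_L^\infty\bigl(f(x)-f(x+u)\bigr)dx=\int_L^{L+u}f(x)dx
\leq u\|f\|_\infty,
\]
and the same bound holds for the points $x<-L-u$. Hence
$\omega(A/N)\leq CN^{-\alpha}$.
\end{proof}

\end{document}
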